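# A short convergence proof for a method of traversing regions of non-convexity in optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns Nimp1, a Newton-like method which minimizes a non-convex function $f(x)$ by a curvilinear search over the solutions of

$$(\nabla^2 f(x)+\mu I)\,p=-\nabla f(x).$$

Bartholomew-Biggs, Beddiaf and Christianson showed that, provided its steps are defined, Nimp1 drives the gradient to zero when $f$ is bounded below and has a bounded continuous Hessian. We give a shorter, direct proof under the same assumptions. It rests on one identity for the acceptance ratio, and it also shows that every search terminates and that the squared gradient norms have a finite, explicitly bounded sum.

**Keywords:** Non-convex optimization, curvilinear search, continuous steepest descent path, Newton-like methods, global convergence.

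## 1 Introduction and overview of the paper

A Newton step need not go downhill where the Hessian is indefinite. One remedy, which goes back at least to Goldfeld, Quandt and Trotter [7], is to add a multiple $\mu I$ of the identity large enough to outweigh the most negative eigenvalue. The method Nimp1 of Bartholomew-Biggs, Beddiaf and Christianson [2] chooses $\mu$ by a search which can both extrapolate and interpolate. Their main convergence result [2, Theorem 6.2] is that the gradients tend to zero if $f$ is bounded below and has a bounded continuous Hessian. It presupposes, as we do, that the step formula is defined at each iterate.

The proof in [2] is the only one we know for this algorithm, and it has two stages. The first bounds the numerator and denominator of the acceptance ratio separately, divides the bounds, and solves the resulting inequality for a threshold above which $\mu$ is acceptable. Boundedness of $\mu$ is then inferred, leaving the reader to account for overshoot and for values inherited from earlier iterations. The second stage argues by contradiction along a subsequence.

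We follow instead the smallest eigenvalue $\sigma$ of the shifted Hessian. Each loop of Nimp1 simply multiplies $\sigma$ by a constant. Moreover, the acceptance ratio differs from one by a quotient of two quadratic forms, from which one reads off that a trial can be rejected only when $\sigma$ is below the bound on the Hessian. There is no threshold to solve for and no argument by contradiction, and overshoot and termination take a sentence each.

The tools are classical, and our contribution is the economy with which they are applied to Nimp1. We retain from [2] the use of Taylor's theorem and the conversion of a bound on $\mu$ into a decrease in $f$. Backtracking arguments of this kind go back to Armijo [1]. Estimating the distance of a ratio from one, and so bounding an adaptive parameter, is standard for trust-region and regularization methods; see [6] and [8, Lemma 3.1].

Convergence under other rules for $\mu$ has been proved by Higham [9], by Ueda and Yamashita [11], who also bound the number of iterations, and by Kanzow and Steck [10], who need less smoothness but use three successive arguments by contradiction. The authors of [2] later constructed rules which lead to second-order stationary points [3]. We use no result from any of these papers.

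In Section 2 we state the algorithm. Section 3 contains the whole proof of the main theorem, followed by notes on its scope. Section 4, on which that proof does not depend, considers extrapolation and saddle points. Section 5 concludes.

## 2 Curvilinear search along a steepest descent path

Let $f_k$, $g_k$ and $G_k$ be the value, gradient and Hessian of $f:\mathbb R^n\to\mathbb R$ at the iterate $x_k$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G_k$. Norms are Euclidean. A linearized implicit Euler step of length $1/\mu$ for the equation $dx/dt=-\nabla f(x)$ gives the trial correction

$$p=p(\mu)=-(G_k+\mu I)^{-1}g_k. \tag{1}$$

With the quadratic model $Q(p)=f_k+p^Tg_k+\frac12p^TG_kp$, a trial is judged by the ratios

$$d=\frac{f(x_k+p)-f_k}{p^Tg_k},\qquad r=\frac{f(x_k+p)-f_k}{Q(p)-Q(0)}. \tag{2}$$

The following is Algorithm 3 of [2] with the Nimp1 step, written with one running variable $\mu$. The quantities $p$, $d$ and $r$ always refer to the current $x_k$ and $\mu$.

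**Algorithm 1 (Nimp1)**

Choose $x_1$, $\mu_1$, and constants $\nu_1,\nu_2,\eta_2\in(0,1)$ and $\alpha_1,\alpha_2\in(0,\frac12)$. Set $\mu=\mu_1$.

For $k=1,2,\dots$, stopping if $g_k=0$:

1. *Start.* If $\lambda_n<0$, replace $\mu$ by $\max(\mu,-2\lambda_n)$. Otherwise replace $\mu$ by $0$.
2. *Extrapolation* (only if $\lambda_n<0$). While $d>1-\alpha_1$ and $r>\eta_2$ and $\mu>-1.1\lambda_n$, replace $\mu$ by $\mu-\nu_2(\mu+\lambda_n)$.
3. *Interpolation.* While $d<\alpha_2$, replace $\mu$ by $\mu+\nu_1(\mu+\lambda_n)$.
4. *Acceptance.* Set $x_{k+1}=x_k+p$.

The further condition $\nu_1<\nu_2$ of [2] will not be needed.

If $\lambda_n$ is exactly zero, the first trial calls for the inverse of a singular matrix, both here and in [2]. We call a run *well defined* if this never happens. Note 1 below shows how to remove the exception.

## 3 Convergence of Algorithm 1 (Nimp1)

Our assumptions are those of [2], with the two eigenvalue bounds merged into one constant.

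**Assumption 1:** The Hessian of $f$ exists and is continuous on $\mathbb R^n$, and there is an $M>0$ such that its eigenvalues always lie in $[-M,M]$.

**Assumption 2:** There is a number $f_{low}$ such that $f(x)\ge f_{low}$ for all $x$.

**Theorem 3.1:** Under Assumptions 1 and 2, in any well defined run of Algorithm 1 every search terminates, $\mu$ never exceeds $\bar\mu=\max(\mu_1,3M)$, and

$$\sum_k\|g_k\|^2\le\frac{\bar\mu+M}{\alpha_2}\,(f_1-f_{low}). \tag{3}$$

In particular, either the run stops at a stationary point or $\lim_{k\to\infty}\|g_k\|=0$.

*Proof.* Let $\sigma=\mu+\lambda_n$ be the smallest eigenvalue of $A=G_k+\mu I$. Each search starts with $\sigma\ge|\lambda_n|>0$, and the two loops multiply $\sigma$ by $1-\nu_2$ and $1+\nu_1$ respectively. Hence $A$ is positive definite at every trial. Since $g_k=-Ap$, Taylor's theorem gives

$$1-d=\frac{p^T\bar Gp}{2\,p^TAp}\le\frac{M}{2\sigma}, \tag{4}$$

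where $\bar G$ is the Hessian at a point between $x_k$ and $x_k+p$.

Interpolation requires $d<\frac12$, and hence $\sigma<M$, while extrapolation requires $\sigma>0.1|\lambda_n|$. As $\sigma$ changes geometrically, both loops terminate.

An interpolation step leaves $\sigma<2M$, and so $\mu<3M$. Any other change to $\mu$ lowers it or sets it to at most $2M$. Thus $\mu\le\bar\mu$ throughout, and the eigenvalues of $A$ lie in $(0,\bar\mu+M]$. At the accepted trial, therefore,

$$f_k-f_{k+1}=d\;g_k^TA^{-1}g_k\ge\frac{\alpha_2\|g_k\|^2}{\bar\mu+M}. \tag{5}$$

Summing over $k$ gives (3). ∎

This proves both Theorem 6.1 and Theorem 6.2 of [2]. It also gives a rate, since (3) implies $\min_{k\le N}\|g_k\|=O(N^{-1/2})$.

By continuity, every accumulation point of the iterates is stationary. The description in [2] of the limit $\|g_k\|\to0$ as convergence to a stationary point has to be read in this sense: the function $f(x)=\log(1+e^x)$ satisfies both assumptions and has no stationary point.

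**Note 1 (singular Hessians).** Suppose the search is started from a fixed $\mu_0>0$ whenever $\lambda_n=0$. Then $\sigma$ starts positive in this case too, and there is no extrapolation. The proof now applies to every run, with $\bar\mu=\max(\mu_0,\mu_1,3M)$.

**Note 2 (level sets).** It is remarked in [2], without proof, that the eigenvalue bounds are needed only on $S=\{x:f(x)<f_1\}$. Theorem 3.1 holds in this form too. If $g_1\ne0$, then $x_1$ lies in the closure of $S$ and all later iterates lie in $S$, so the bounds hold for every $G_k$.

The inequality in (4) was used only to rule out interpolation when $\sigma\ge M$. It therefore suffices to show that in this case $x_k+tp\in S$ for $0<t\le1$. The function $f(x_k+tp)-f_k$ is negative for small $t>0$. If it had a first zero $t\in(0,1]$, Taylor's theorem, whose intermediate point would lie in $S$, would give

$$0\le-t\,p^TAp+\tfrac12t^2M\|p\|^2\le-t\left(1-\tfrac t2\right)p^TAp<0.$$

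So the function is negative on $(0,1]$, as required.

**Note 3 (other methods).** The proof uses only that $G_k$ is symmetric with eigenvalues in $[-M,M]$, so it allows any approximate Hessians with these properties. It also applies unchanged to the modified Higham procedure [2, Algorithm 4], which replaces extrapolation by a reduction in the value of $\mu$ passed to the next iteration.

## 4 Extrapolation and saddle points

The bound (5) deteriorates when $\mu_1$ is large. Identity (4) also shows that extrapolation removes this dependence, by acting as a separate test that the step is not too short, in the spirit of Christianson [5].

**Theorem 4.1:** Let Assumption 1 hold, and put

$$C=\max\left(2,\ \frac1{2\alpha_1},\ \frac1{1-\eta_2}\right).$$

Every iteration of Algorithm 1 with $g_k\neq0$ and $\lambda_n\ne0$, whatever value of $\mu$ it inherits, satisfies

$$f_k-f_{k+1}\ge\frac{\alpha_2\|g_k\|^2}{(C+2)M}.$$

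*Proof.* The search terminates as before. Consider a trial with $\sigma>CM$, and put $\varepsilon=M/(2\sigma)<1/(2C)$. By (4), $d\ge1-\varepsilon>1-\alpha_1$. The model decrease $Q(0)-Q(p)=p^TAp-\frac12p^TG_kp$ lies between $(1-\varepsilon)p^TAp$ and $(1+\varepsilon)p^TAp$, so

$$r\ge\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon>\eta_2.$$

Also $\sigma>0.1|\lambda_n|$. Hence, if $\lambda_n<0$, extrapolation continues until $\sigma\le CM$. If $\lambda_n>0$, the search starts with $\sigma=\lambda_n\le M$.

Any interpolation step leaves $\sigma<2M\le CM$. At the accepted trial the largest eigenvalue of $A$ is therefore $\sigma+\lambda_1-\lambda_n\le(C+2)M$, and the equality in (5) gives the result. ∎

For completeness we turn to the remaining theorem of [2], Theorem 6.3, which says that some value of $\mu$ gives a point below a saddle of the quadratic model. We need its extra hypothesis only at the current iterate.

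**Assumption 3:** The gradient $g_k$ has a nonzero component in the eigenspace of some eigenvalue $\lambda_j<0$ of $G_k$.

**Theorem 4.2:** If Assumption 3 holds and $s$ is a stationary point of $Q$, then $Q(p(\mu))<Q(s)$ for all $\mu>-\lambda_j$ sufficiently close to $-\lambda_j$.

*Proof.* Use coordinates in an orthonormal eigenbasis of $G_k$. From $g_k=-G_ks$ and (1) we get $p_i-s_i=-\mu s_i/(\lambda_i+\mu)$, so

$$Q(p)-Q(s)=\frac12(p-s)^TG_k(p-s)=\frac{\mu^2}{2}\sum_i\frac{\lambda_is_i^2}{(\lambda_i+\mu)^2}. \tag{6}$$

By Assumption 3, $s_i\ne0$ for some $i$ with $\lambda_i=\lambda_j$. As $\mu$ decreases to $-\lambda_j$, the sum of the terms with $\lambda_i=\lambda_j$ tends to $-\infty$, while the other terms stay bounded. ∎

**Note 4.** If $\lambda_j=\lambda_n$, these values of $\mu$ lie in the range $\mu>-\lambda_n$ in which Nimp1 searches, although we do not claim that the search finds them. Otherwise that range may contain no suitable value. For example, take $G_k=\mathrm{diag}(1,-1,-3)$ and $s=\delta(2,1,0)^T$ with any $\delta\ne0$. Then Assumption 3 holds and $Q(0)>Q(s)$, but (6) is positive for every $\mu>3$.

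## 5 Conclusions

The search in Nimp1 is a geometric search on the smallest eigenvalue of the shifted Hessian. Seen in this way, its convergence theorem reduces to the identity (4) and a telescoping sum. For well defined runs on a function which is bounded below and has a bounded continuous Hessian, this gives the full result of [2], together with termination of each search and an explicit rate. The argument also allows bounded symmetric approximations to the Hessian, so it may be useful for the methods without second derivatives which [2] proposes as further work.
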